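# When Can Two Hamiltonians with Common Disorder Have Independent Spectra?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $H_a=H_0+s_a\varphi$ ($a=1,2$), where $H_0$ and $\varphi$ are independent, unitarily invariant Hermitian matrices and $s_1,s_2$ are distinct and nonzero. For Gaussian matrices, the Brézin–Zee correlation between the two spectra vanishes at one negative value of $s_1s_2$. We determine how far this extends. At every size $N\ge2$, with no moment or smoothness assumption, the spectra are independent exactly when one matrix is Gaussian, the other is a Gaussian plus a randomly rotated deterministic matrix, and the Gaussian covariances cancel. At large $N$, for strictly convex polynomial potentials, the smoothed correlation vanishes only in the Gaussian case, contrary to the conjectured universality. For invariant ensembles with Gaussian limiting fluctuations, a common Kesten–McKay density and $s_a=\pm1$, we obtain a sharp lower bound on the correlation and the exact range of densities for which it can vanish.

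&nbsp;

Brézin and Zee [1] calculated the smoothed correlation between the spectra of two Gaussian Hamiltonians containing the same disorder. Their result includes the pair

$$H_1=H_0+s_1\varphi,\qquad H_2=H_0+s_2\varphi ,$$

and can be written as

$$\mathcal C(z,w)\equiv\sum_{j,k\ge1}\frac{\lim_N\langle \mathrm{tr}H_1^j\ \mathrm{tr}H_2^k\rangle_c}{jk\,z^jw^k}=-\log\big[1-\rho^2G(z,\sigma)G(w,\tau)\big].\tag{1}$$

Here $G(z,\sigma)$ is the Green's function of the semicircle of variance $\sigma^2$, and $\rho^2$ is the covariance of the two traces. The connected two-point Green's function is $N^{-2}\partial_z\partial_w\mathcal C$. They interpreted $u=\log(\sigma\tau/\rho^2)$ as a time, and conjectured that the result extends to the trace class, with weights $e^{-N\mathrm{tr}V}$.

The parameter $\rho^2$ is an affine function of $s_1s_2$, so infinite time is reached at finite couplings of opposite sign. The two Hamiltonians are then built from the same two matrices, and yet their spectra are independent. This gives a test of universality with no adjustable parameter, since (1) vanishes at $\rho^2=0$ whatever $\sigma$ and $\tau$ may be. In this paper we ask which ensembles pass the test.

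Some limits to universality are already known. For independent entries the fourth cumulant corrects the correlation [2]. Brézin, Hikami and Zee [3] found a correction for a deterministic matrix plus weakly quartic disorder. Second-order freeness [4,5] gives a rule for all large-$N$ covariances of invariant ensembles, and Mingo, Śniady and Speicher point out that the rule involves the densities of states. These works do not determine when the cross-correlation can vanish.

At finite $N$, the closest result we know is the Kac–Bernstein–Darmois–Skitovich theorem, in the vector form of Ghurye and Olkin [6]. It says that if the *matrices* $H_1,H_2$ are independent, then $H_0$ and $\varphi$ are Gaussian. Nica's free analogue [7] also imposes a condition on the whole matrices. We assume only that the $N$ eigenvalues of one are independent of the $N$ eigenvalues of the other, and non-Gaussian solutions then appear. Even for scalars, discarding a sign creates such solutions, as Kagan, Laha and Rohatgi showed [8].

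We first fix the notation and state the results. A random Hermitian matrix is *invariant* if its law is unchanged by $M\mapsto M^U=UMU^\dagger$ for all unitary $U$. We write $S\cdot T=\mathrm{tr}\,ST$ and $|S|^2=S\cdot S$, and $dU$ is Haar measure. Gaussian laws may be degenerate.

**Theorem 1.** *Let $N\ge2$, let $s_1,s_2$ be distinct and nonzero, and let $H_0,\varphi$ be independent and invariant. The spectra of $H_1$ and $H_2$ are independent if and only if, in law,*

$$H_0=\Gamma_0+W_0^{U},\qquad \varphi=\Gamma+W^{U'},\qquad \mathrm{Cov}\,\Gamma_0+s_1s_2\,\mathrm{Cov}\,\Gamma=0.\tag{2}$$

*Here $\Gamma_0,\Gamma$ are centered invariant Gaussian matrices, $U,U'$ are Haar unitaries, and these four are independent. The matrices $W_0,W$ are deterministic, and at least one of them is a multiple of the identity.*

If only $\varphi$ is invariant, rotating $H_0$ by an independent Haar unitary does not change the joint law of the spectra. The theorem then describes the law of $\varphi$ and the eigenvalue law of $H_0$.

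For the large-$N$ statements, an ensemble $M$ has a *second-order limit* if all $N^{-1}\langle\mathrm{tr}M^j\rangle$ and $\langle\mathrm{tr}M^j\,\mathrm{tr}M^k\rangle_c$ converge, and all higher cumulants of the traces $\mathrm{tr}M^j$ tend to zero. We regard $\mathcal C$ as the formal series defined in (1).

**Theorem 2.** *Let $H_0,\varphi$ be independent, with weights $e^{-N\mathrm{tr}V_0}$ and $e^{-N\mathrm{tr}V}$, where $V_0,V$ are strictly convex polynomials. Let $4r_0$ and $4r$ be the widths of their limiting spectra. Then $\rho^2=r_0^2+s_1s_2r^2$, and $\mathcal C\equiv0$ if and only if $\rho^2=0$ and both potentials are quadratic.*

The trace class conjecture therefore fails at $s_1s_2=-r_0^2/r^2$ for every non-Gaussian pair of such potentials.

Outside the trace class the answer changes. Consider the Kesten–McKay densities on $[-2,2]$,

$$\varrho_\theta(E)=\frac{\theta\sqrt{4-E^2}}{2\pi[\theta^2+(1-\theta)E^2]},\qquad 0<\theta\le2 .\tag{3}$$

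The semicircle is $\theta=1$ and the arcsine law is $\theta=2$.

**Theorem 3.** *Let $s_1=-s_2=1$. Let $H_0,\varphi$ be independent invariant ensembles with second-order limits, both with limiting density $\varrho_\theta$. For $Q(E)=E^4-4(1+\theta)E^2$,*

$$\lim_N\,\langle\mathrm{tr}\,Q(H_1)\ \mathrm{tr}\,Q(H_2)\rangle_c\ \ge\ 8\theta^2(\theta^2-2),\tag{4}$$

*with equality when $H_0$ and $\varphi$ have deterministic spectra. There exist such ensembles with $\mathcal C\equiv0$ if and only if $\theta\le\sqrt2$.*

We begin with Theorem 1. Suppose that (2) holds. Since $W_0$ or $W$ is scalar, a common conjugation removes the Haar unitaries. The two spectra are then those of $W_0+s_aW+(\Gamma_0+s_a\Gamma)$. The two Gaussian matrices in parentheses are uncorrelated, hence independent, and so are the spectra.

For the converse, assume that the spectra are independent. We will derive an equation for the Laplace transforms, solve it far from the origin, and carry the solution back.

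*(i) Tails.* Let $p(t)$ be the largest of the four probabilities that $|H_0|,|\varphi|,|H_1|,|H_2|$ exceed $t$, and choose $t_0$ with $p(t_0)\le\frac12$. Let $(M,M')$ be one of the pairs $(H_0,\varphi)$, $(H_1,H_2)$, in either order. The other pair is $(cM+c'M',\,dM+d'M')$ with $cd\neq0$, and within each pair the norms are independent. As in Fernique's argument [9], the event $\{|M|>t,\ |M'|\le t_0\}$ gives

$$P(|M|>t)\le2\,p(|c|t-C)\,p(|d|t-C).\tag{5}$$

Hence $2p(t)\le(2p(\epsilon t))^2$ for some $\epsilon\in(0,1)$ and all large $t$. Iteration gives stretched exponential tails, so all moments are finite.

This settles the case $s_1s_2>0$. The identity

$$0=\langle\mathrm{tr}H_1\,\mathrm{tr}H_2\rangle_c=\mathrm{Var}\,\mathrm{tr}H_0+s_1s_2\mathrm{Var}\,\mathrm{tr}\varphi$$

makes both traces deterministic. The traceless parts $A,B$ of $H_0,\varphi$ have mean zero and isotropic covariance. The covariance of $|A+s_1B|^2$ and $|A+s_2B|^2$ is therefore

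$$\mathrm{Var}|A|^2+s_1^2s_2^2\,\mathrm{Var}|B|^2+\frac{4s_1s_2}{N^2-1}\langle|A|^2\rangle\langle|B|^2\rangle .$$

It must vanish, so $A=0$ or $B=0$. The spectrum of the other is then independent of itself, hence deterministic. This is (2) with $\Gamma_0=\Gamma=0$.

From now on $s_1s_2<0$. Put $A=H_0$, $B=s_1\varphi$, and

$$\kappa=\sqrt{-s_1/s_2},\qquad\alpha=(1+\kappa^2)^{-1/2},\qquad\beta=\kappa\alpha,$$

$$X=H_1=A+B,\qquad Y=\kappa H_2=\kappa A-B/\kappa .$$

The substitution $(A,B,\kappa)\to(\kappa A,-B/\kappa,1/\kappa)$ interchanges $X$ and $Y$. We call it the *mirror*. Everything we prove also holds after this substitution.

The pairs $(A/\alpha,B/\beta)$ and $(X,Y)$ are related by an orthogonal reflection. If we define $p$ with these four matrices, (5) holds with $\{|c|,|d|\}=\{\alpha,\beta\}$. Choose positive $\alpha'<\alpha$ and $\beta'<\beta$ with $\alpha'^{3/2}+\beta'^{3/2}\ge1$. For large $t$, the function $\ell=-\log2p$ is positive and satisfies $\ell(t)\ge\ell(\alpha't)+\ell(\beta't)$. By induction $\ell(t)\ge\epsilon t^{3/2}$ for large $t$ and some $\epsilon>0$. All exponential moments are thus finite.

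*(ii) The functional equation.* Define the real analytic, invariant functions

$$a(S)=\log\langle e^{S\cdot A}\rangle,\qquad b(S)=\log\langle e^{S\cdot B}\rangle,\qquad v=\kappa a-b/\kappa .$$

The corresponding functions for $X$ and $Y$ are $m=a+b$ and $n(T)=a(\kappa T)+b(-T/\kappa)$.

Let $P_S$ be the law with density $e^{S\cdot X-m(S)}$ relative to the original one. Under $P_S$ the matrices $A$ and $B$ remain independent, and the logarithm of the Laplace transform of $Y$ is

$$\psi_S(T)=a(S+\kappa T)+b(S-T/\kappa)-m(S).\tag{6}$$

The spectrum of $Y$ has the same law under every $P_S$. Indeed, when averaging a function of that spectrum, joint invariance lets us replace $e^{S\cdot X}$ by $\int e^{S\cdot X^U}dU$, which depends only on the spectrum of $X$. In particular

$$\int e^{\psi_S(T^U)}\,dU=e^{n(T)}\qquad\text{for all }S,T.\tag{7}$$

Also, the law of $|Y|$ does not depend on $S$. The mean of $Y$ under $P_S$ is $\nabla v(S)$, so $|\nabla v|\le L\equiv\langle|Y|\rangle$. By independence and Jensen's inequality, the centered moments of $A$ and $B$ under $P_S$ are bounded uniformly in $S$. Hence every derivative of $a$ and $b$ of order at least two is bounded.

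*(iii) Removing the trace.* For $T=tI$, equation (7) reads $\psi_S(tI)=n(tI)$. Two derivatives at $t=0$ show that $\kappa\,\partial_Ia-\partial_Ib/\kappa$ and $\kappa^2\partial_I^2a+\kappa^{-2}\partial_I^2b$ are constant. It follows that $\partial_I^2b=\kappa^2\partial_I^2a$ is constant.

For traceless $S$ we thus have $a(S+tI)=a(S)+t\,\partial_Ia(S)+ct^2$. The Hessian is bounded for all $t$, so $\partial_Ia(S)$ is affine in $S$. Being invariant, it is constant. The same holds for $b$.

The traces of $A$ and $B$ are therefore Gaussian, are independent of the traceless parts, and have the variance ratio required in (2). The traceless parts satisfy the original hypothesis. From now on all matrices are traceless.

*(iv) Removing the Gaussian part.* Since $a=\alpha^2m+\alpha\beta v$ and $b=\beta^2m-\alpha\beta v$,

$$\psi_S(T)=D_Tm(S)+\alpha\beta\,[v(S+\kappa T)-v(S-T/\kappa)],\tag{8}$$

$$D_Tm(S)\equiv\alpha^2m(S+\kappa T)+\beta^2m(S-T/\kappa)-m(S).$$

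The last term of (8) has modulus at most $L|T|$. Jensen's inequality in (7) gives

$$\int D_{T^U}m(S)\,dU\le n(T)+L|T| .$$

Fix $T\ne0$. Let $Z_j$ be the random walk from $0$ whose steps are $\kappa T^U$ or $-T^U/\kappa$, with probabilities $\alpha^2$ and $\beta^2$ and a fresh Haar unitary at each step. Then $\mathbb E\,m(Z_j)\le j\,(n(T)+L|T|)$. Moreover $Z_j/(\sqrt j\,|T|)$ converges in law to an isotropic Gaussian $Z$ with $\mathbb E|Z|^2=1$.

Let $q_m$ and $q_n$ be the lower limits at infinity of $m(S)/|S|^2$ and $n(T)/|T|^2$. The functions $R^{-2}m(R\,\cdot)$ are nonnegative and, by the Hessian bound, precompact for locally uniform convergence. Any limit point $\bar m$ as $R\to\infty$ satisfies $\bar m\ge q_m|S|^2$. Taking $j\sim R^2/|T|^2$ and using Fatou's lemma, we get

$$\mathbb E\,\bar m(Z)\le\frac{n(T)+L|T|}{|T|^2}\quad\text{for all }T\neq0,\qquad\text{so}\qquad q_m\le\mathbb E\,\bar m(Z)\le q_n .$$

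By the mirror, $q_m=q_n\equiv q\ge0$. Therefore every $\bar m$ equals $q|S|^2$.

We now subtract $q\alpha^2|S|^2$ from $a$ and $q\beta^2|S|^2$ from $b$, keeping the same letters. This subtracts $q|\cdot|^2$ from $m$, $n$ and $\psi_S$. It leaves $v$ unchanged, preserves (6)–(8), and commutes with the mirror.

Now $m=o(|S|^2)$, so $m-\epsilon|S|^2$ has a maximum for each $\epsilon>0$. At that point $D_Tm\le\epsilon|T|^2$ for all $T$. By (7) and (8), $n(T)\le\epsilon|T|^2+L|T|$. A minimum of $m+\epsilon|S|^2$ gives the opposite bound, so $|n(T)|\le L|T|$. By the mirror $m=O(|S|)$, and hence $a,b=O(|S|)$. Together with the Hessian bound, this gives

$$|\nabla a(S)|+|\nabla b(S)|=O(|S|^{1/2})\qquad(|S|\to\infty).\tag{9}$$

*(v) The equation at infinity.* Let $\mathfrak t$ be the space of real traceless diagonal matrices, on which the permutations $\pi$ act. For $t\in\mathfrak t$ and a function $\Psi$ on $\mathfrak t$, set

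$$\Lambda_R=\{t:\ R\le t_i-t_{i+1}\le2R\ \text{ for all }i\},\qquad \mathcal A\Psi(T)=\int\Psi(\mathrm{diag}\,T^U)\,dU .$$

Suppose that $S\in\mathfrak t$ is within bounded distance of $\Lambda_R$ and that $T$ is bounded. By second-order perturbation theory, the eigenvalues of $S+T$ and $S+\mathrm{diag}\,T$ differ by $O(1/R)$. By (9),

$$\psi_S(T)-\psi_S(\mathrm{diag}\,T)=O(R^{-1/2}).$$

Under $P_S$, the variable $|Y|$ has a fixed law with all exponential moments. Thus the functions $e^{\psi_S}$ form a normal family of entire functions. Any limit point $\Psi$ as $R\to\infty$ depends only on the diagonal. Its average $\Phi$ over permutations satisfies, by (7),

$$e^n=\mathcal A\Psi=\mathcal A\Phi .\tag{10}$$

This determines $\Phi$. For an invariant polynomial $F$ we have $F(\partial)\mathcal A\Phi(0)=F|_{\mathfrak t}(\partial)\Phi(0)$. Every symmetric polynomial on $\mathfrak t$ is such a restriction, so (10) fixes the Taylor series of $\Phi$. Consequently, for fixed $x,t\in\mathfrak t$ and uniformly in $S\in\Lambda_R$,

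$$\frac1{N!}\sum_\pi e^{\psi_{S+x}(\pi t)}\longrightarrow\Phi(t)\qquad(R\to\infty).\tag{11}$$

*(vi) A monotonicity property.* Let $\Pi(t)=\prod_{i<j}(t_i-t_j)$. Suppose that $t\in\mathfrak t$ has strictly decreasing entries, that $\nu\in\mathfrak t$ has weakly decreasing entries, and that $\eta$ is a convex combination of permutations of $\nu$. We claim that for $\Psi\ge0$,

$$\Pi(t+\nu)\,\mathcal A\Psi(t+\nu)\ \ge\ \Pi(t)\,\mathcal A[\Psi(\cdot+\eta)](t).\tag{12}$$

We use the theorem of Gelfand–Naimark and Baryshnikov [10]. The eigenvalues of the upper left corners of $t^U$ are uniformly distributed on the polytope $\mathcal P_t$ of interlacing arrays with top row $t$, and $\mathcal P_t$ has volume $\Pi(t)/\prod_{k<N}k!$.

The diagonal entries are differences of successive row sums. Up to a constant, $\Pi(t)\mathcal A\Psi(t)$ is therefore the integral over $\mathcal P_t$ of $\Psi$ composed with a linear map. By Horn's theorem [11], some Hermitian matrix has spectrum $\nu$ and diagonal $\eta$. Adding the array of its corners translates $\mathcal P_t$ into $\mathcal P_{t+\nu}$ and shifts the diagonal by $\eta$. This proves (12).

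Call a function *monotone* if it is nondecreasing in each of the coordinates $t_i-t_{i+1}>0$. Integrating in each coordinate shows that a smooth monotone function $f$ satisfies

$$\frac1{|\Lambda_R|}\int_{\Lambda_R}|\nabla f|\le\frac CR\Big(\sup_{\Lambda_R}f-\inf_{\Lambda_R}f\Big).\tag{13}$$

Since $\nu$ is traceless, we may take $\eta=0$ in (12). By (10), $n+\log\Pi$ is monotone, and by the mirror so is $m+\log\Pi$. On $\Lambda_R$ we have $m=O(R)$ and $\nabla\log\Pi=O(1/R)$. Thus the average of $|\nabla m|$ over $\Lambda_R$ stays bounded. As $\nabla v$ is bounded, so do the averages of $|\nabla a|$ and $|\nabla b|$.

*(vii) A stationary limit.* Choose $S$ uniformly in $\Lambda_R$. The random functions $a(S+\cdot)-a(S)$ and $b(S+\cdot)-b(S)$ are tight in $C^\infty(\mathfrak t)$. Let $(\hat a,\hat b)$ be a limit in law along a sequence $R\to\infty$, and form $\hat m,\hat v,\hat\psi$ from it as before.

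The gradients are stationary under translations of $\mathfrak t$, and integrable by Fatou's lemma. The bounds on $\nabla v$ and on the higher derivatives persist. By (11), almost surely

$$\frac1{N!}\sum_\pi e^{\hat\psi_x(\pi t)}=\Phi(t)\qquad\text{for all }x,t\in\mathfrak t.\tag{14}$$

For the rest of this step we pass to an ergodic component with all these properties. Then

$$\mathbb E\,\big|\hat a(x+t)-\hat a(x)-t\cdot\mathbb E\nabla\hat a\big|=o(|t|),\tag{15}$$

and likewise for $\hat b$. To see this, take a basis vector $e$. By the one-parameter ergodic theorem, $(\hat a(Re)-\hat a(0))/R$ converges in $L^1$. A fixed translation changes this quotient by $O(1/R)$ in $L^1$, so the limit is translation invariant, hence constant. Adding increments along the axes gives (15).

Put $\lambda=\mathbb E\nabla\hat v$. Then $\hat\psi_x(t)=\lambda\cdot t+o(|t|)$ in $L^1$. Since $\Phi$ is deterministic, (14) yields

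$$\log\Phi(t)=\max_\pi\lambda\cdot\pi t+o(|t|).\tag{16}$$

Let $\mathfrak z\subset\mathfrak t$ be the subspace fixed by all permutations that fix $\lambda$. We show that almost surely

$$\hat\psi_0(t+\zeta)=\hat\psi_0(t)+\lambda\cdot\zeta\qquad(t\in\mathfrak t,\ \zeta\in\mathfrak z).\tag{17}$$

If $\lambda=0$ then $\mathfrak z=0$ and there is nothing to prove. Otherwise put $t=R\lambda+\zeta$ in (14) and let $R\to\infty$. The terms with $\pi\lambda=\lambda$ are all equal. The others are relatively negligible in probability, because $\lambda\cdot\pi\lambda<|\lambda|^2$. Hence, for fixed $x$ and $\zeta$, the variable $\hat\psi_x(R\lambda+\zeta)$ is deterministic up to an error tending to zero in probability.

We now take finite differences, as in the classical proofs [6]. With $\zeta'=(\kappa+1/\kappa)\zeta$,

$$\hat\psi_{\zeta/\kappa}(t+\zeta)-\hat\psi_0(t)=\hat a(\kappa t+\zeta')-\hat a(\kappa t)-\hat m(\zeta/\kappa)+\hat m(0).$$

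Subtract this identity at $t=R\lambda$ from the same identity at $t=R\lambda+\zeta_1$, where $\zeta_1\in\mathfrak z$. The second difference of $\hat a$ at $\kappa R\lambda$, with steps $\zeta'$ and $\kappa\zeta_1$, is thus asymptotically deterministic. Its law does not depend on $R$ and has mean zero, so it vanishes almost surely.

By stationarity and continuity, $\hat a$ is affine on every translate of $\mathfrak z$. By (15) its slope there is $\mathbb E\nabla\hat a$. The same argument with $x=-\kappa\zeta$ in place of $\zeta/\kappa$ applies to $\hat b$. This proves (17).

Let $\lambda^+$ be the decreasing rearrangement of $\lambda$. Given $\nu$ as in (12), put its entries in the same order as those of $\lambda$, and average over the permutations fixing $\lambda$. The result is an admissible $\eta\in\mathfrak z$ with $\lambda\cdot\eta=\lambda^+\cdot\nu$. Apply (12) to $\Psi=e^{\hat\psi_0}$, for which $\mathcal A\Psi=e^n$ by (10) and (14). In view of (17),

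$$f(t)=n(t)+\log\Pi(t)-\lambda^+\cdot t$$

is monotone. In particular it is bounded below on $\Lambda_R$, uniformly for $R\ge1$.

On the other hand, $\mathrm{diag}\,t^U$ is a convex combination of permutations of $t$. So (10) and (16) give $f\le o(R)$ on $\Lambda_R$. By (13), the average of $|\nabla n-\lambda^+|$ over $\Lambda_R$ tends to zero.

*(viii) The limit is linear.* By the mirror of the last statement, $\nabla m$ tends to a constant in mean over $\Lambda_R$. Therefore, in the stationary limit constructed at the start of (vii), $\hat m$ is almost surely linear. Taking the Laplacian of (14) at $t=0$ and using (8), we find

$$\epsilon\,\Delta\hat v+F=k,\qquad F=|\nabla\hat v|^2,\quad\epsilon=\kappa-1/\kappa,\quad k=\Delta\Phi(0).\tag{18}$$

We claim that $F\equiv k$. This is clear if $\epsilon=0$. Otherwise (18) gives

$$\Delta F=2|\nabla^2\hat v|^2-(2/\epsilon)\,\nabla\hat v\cdot\nabla F .$$

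The function $F$ is bounded. At maxima of $F-\delta|x|^2$, as $\delta\to0$, we have $F\to\sup F$, $\nabla F\to0$ and $\limsup\Delta F\le0$. So $\nabla^2\hat v\to0$ at these points, and (18) gives $\sup F=k$. Stationarity gives $\mathbb E\Delta\hat v=0$, so $\mathbb EF=k$ as well. The claim follows.

Thus $\nabla^2\hat v\,\nabla\hat v=0$, and $\nabla\hat v$ is constant along its own flow lines. If $k>0$, the flow line through $0$ is a straight line $\mathbb Re$, with $|e|=1$ and $\hat v(Re)=\sqrt k\,R$. The Lipschitz bound

$$|\hat v(x)-\sqrt k\,R|\le\sqrt k\,|x-Re| ,$$

as $R\to\pm\infty$, gives $\hat v(x)=\sqrt k\,e\cdot x$. If $k=0$ then $\hat v=0$.

By (8), $\hat\psi_0$ is linear. Using (10), (14) and the mirror, we obtain $\lambda,\mu\in\mathfrak t$ such that

$$e^{n(T)}=\int e^{\lambda\cdot T^U}dU,\qquad e^{m(S)}=\int e^{\mu\cdot S^U}dU .\tag{19}$$

*(ix) Back to the origin.* It remains to show that $m=a+b$ comes entirely from one of its two terms. We work again on all traceless Hermitian matrices and write $\mathcal Ea=\Delta a+|\nabla a|^2$. The Laplacian of (7) at $T=0$, and the relation $\Delta e^m=|\mu|^2e^m$, give

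$$\kappa^2\mathcal Ea+\kappa^{-2}\mathcal Eb-2\nabla a\cdot\nabla b=|\lambda|^2,\qquad \mathcal Ea+\mathcal Eb+2\nabla a\cdot\nabla b=|\mu|^2 .$$

Eliminating $\mathcal Ea$ shows that $(\kappa^{-2}-1)\,\mathcal Eb(S)-2\nabla a(S)\cdot\nabla b(S)$ is constant. The mirror of this statement, evaluated at $-\kappa S$, says that $(1-\kappa^{-2})\,\mathcal Eb(S)+2\nabla a(-\kappa^2S)\cdot\nabla b(S)$ is constant. Adding the two and fixing the constant at $S=0$, we obtain

$$[\nabla a(S)-\nabla a(-\kappa^2S)]\cdot\nabla b(S)=0 .\tag{20}$$

By invariance, the Taylor series of $a$ and $b$ begin with $c_A|S|^2$ and $c_B|S|^2$. Suppose that $c_A\ne0$ and that $b$ has a lowest nonzero homogeneous term $b_j$. The lowest term of (20) would be $2(1+\kappa^2)\,c_A\,j\,b_j\neq0$. Hence $c_A\ne0$ forces $b\equiv0$. Interchanging $A$ and $B$, which sends $\kappa$ to $1/\kappa$ and $Y$ to $-Y$, shows that $c_B\neq0$ forces $a\equiv0$.

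If $c_A=c_B=0$, then (19) gives $\lambda=\mu=0$, so $m=n=0$. This means that $b=-a$ and $a(-\kappa^2S)=a(S)$. Equation (20) becomes $(1+\kappa^{-2})|\nabla a|^2=0$, so both functions vanish.

In every case one of $e^a,e^b$ equals $1$, and the other is the Laplace transform of $\mu^U$. Restoring $q\alpha^2|S|^2$, $q\beta^2|S|^2$ and the traces gives (2), since $\beta^2/\alpha^2=-s_1/s_2$. This proves Theorem 1. ∎

Invariance cannot be dropped for both matrices, as the following version of the scalar phenomenon in [8] shows. Take independent $\xi\in\mathbb Z$ and $\eta\in\mathbb Z+\frac12$ with weights $e^{-\xi^2}$ and $e^{-\eta^2}$. Then $p_\pm=\xi\pm\eta$ run over the pairs of half-integers with even sum, with weight $e^{-(p_+^2+p_-^2)/2}$. For given $p_+$ and $|p_-|$, exactly one sign of $p_-$ is allowed. Hence $p_+$ and $|p_-|$ are independent.

Let $H_0$ and $\varphi$ be hopping Hamiltonians on an open chain, whose bonds are independent copies of $\xi$ and $\eta$ respectively. The spectra of $H_0\pm\varphi$ depend only on the moduli of their bonds, so they are independent. The spectra of $H_0$ and $\varphi$ have nondegenerate discrete laws, which (2) does not allow.

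We turn to the large-$N$ limit. We use the theorem of Mingo, Śniady and Speicher [4], for independent invariant $H_0,\varphi$ with second-order limits. Call a polynomial in one of these matrices *centered* if its expected normalized trace tends to zero. Consider traces of words in which $k\ge1$ centered polynomials in $H_0$ alternate with $k$ centered polynomials in $\varphi$. In the limit, such a trace is uncorrelated with those having a different $k$, and with traces of polynomials in a single matrix. For equal $k$, the covariance is a sum over the $k$ cyclic matchings of one word with the reverse of the other. Each matched pair contributes the limiting normalized trace of its product.

Let $K(g)=1/g+\cdots$ be the functional inverse of the limiting Green's function of $\varphi$. Define

$$(K(g)-\varphi)^{-1}=g\,(1+M(g)),\qquad\chi(g,h)=\lim N^{-1}\langle\mathrm{tr}\,M(g)M(h)\rangle ,$$

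$$C(g,h)=\lim\big\langle\mathrm{tr}\log(1-\varphi/K(g))\ \mathrm{tr}\log(1-\varphi/K(h))\big\rangle_c .$$

The coefficients of the formal series $M(g)$ are centered polynomials in $\varphi$. The resolvent identity gives

$$1+\chi(g,h)=\frac{1/g-1/h}{K(g)-K(h)} .\tag{21}$$

A subscript $0$ denotes the same objects for $H_0$. With $z=K_0(g)+s_1K(s_1g)-1/g$, we have a factorization familiar from proofs of the addition law [12]:

$$g\,(z-H_1)=(1+M_0(g))^{-1}\,[1-M_0(g)M(s_1g)]\,(1+M(s_1g))^{-1}.$$

The same holds for $w-H_2$, with $h,s_2$ in place of $g,s_1$. Take $\mathrm{tr}\log$ and expand the middle factor. Its $k$th term contributes $(\chi_0\chi)^k/k$ to the covariance, so

$$\mathcal C=C_0(g,h)+C(s_1g,s_2h)-\log\big[1-\chi_0(g,h)\,\chi(s_1g,s_2h)\big].\tag{22}$$

To prove Theorem 2, shift the two spectra so that their supports are centered. This does not affect the vanishing of $\mathcal C$. Define $x(g)=g+\cdots$ by $K=1/x+r^2x$. For a strictly convex polynomial potential, the support is one interval, the second-order limit exists, and the one-matrix covariance is universal [13]:

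$$C(g,h)=-\log[1-r^2x(g)x(h)].$$

The coefficient of $gh$ in (22) is then $\rho^2=r_0^2+s_1s_2r^2$. The "if" part of the theorem is contained in (1), so assume that $\mathcal C\equiv0$. In particular $\rho^2=0$.

Write $f[g,h]=(f(g)-f(h))/(g-h)$ and $\xi=1/x-1/g$. Set

$$t=r^2x(g)x(h),\qquad P=\frac{1/x(g)-1/x(h)}{1/g-1/h}=1-gh\,\xi[g,h].$$

Then $Pt=r^2gh\,x[g,h]$, and (21) reads $(1+\chi)^{-1}=P(1-t)$. Evaluate $P_0,t_0,\chi_0$ at $(g,h)$, and $P,t,\chi$ at $(s_1g,s_2h)$. The vanishing of (22) means $(1-t_0)(1-t)(1-\chi_0\chi)=1$, which rearranges to

$$(P_0-1)(P-1)+P_0t_0+Pt=0 .$$

Using $r_0^2=-s_1s_2r^2$, this becomes

$$gh\ \xi_0[g,h]\ \xi[s_1g,s_2h]=r^2\big(x_0[g,h]-x[s_1g,s_2h]\big).\tag{23}$$

Setting $h=0$, and then $g=0$, gives

$$x_0(g)=x(s_1g)/s_1=x(s_2g)/s_2 .$$

If $|s_1|\neq|s_2|$, this forces $x(g)=x_0(g)=g$.

Otherwise, rescale $\varphi$ so that $s_1=-s_2=1$. Then $x_0=x$ is odd, and (23) says that $\xi(g)^2-2r^2x(g)/g$ is constant. Its value at $g=0$ is $-2r^2$, and the resulting equation factors as

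$$(x-g)\,(x-g-2r^2x^2g)=0 .$$

If the second factor vanished, we would have $K(g)=1/g-r^2g+\cdots$. This is impossible, because the coefficient of $g$ in $K$ is the variance of the density of states.

So $x(g)=x_0(g)=g$ in both cases, and both densities are semicircles. The saddle point equation $V'=2\,\mathrm{Re}\,G$ on the support then makes both potentials quadratic. This proves Theorem 2. ∎

The residual correlation can be substantial. For $V_0=V=E^4/12$ we have $r=1$, the second moment is $4/3$, and $\mathrm{Var}\,\mathrm{tr}\varphi^2\to2$. At $s_a=\pm1$,

$$\langle\mathrm{tr}H_1^2\ \mathrm{tr}H_2^2\rangle_c\to2+2-4\,(4/3)^2=-28/9 .$$

This is a correlation coefficient of $-7/25$, where (1) predicts zero.

Finally we prove Theorem 3. The density (3) corresponds to $K=1/x+x$ and $1/g=K-\theta x$, with $x$ odd in $g$. Hence $z=1/x+(1+\theta)x$, and the same formula gives $w$ in terms of $x(h)$. By (21), $\chi=\theta t/(1-t)$ with $t=x(g)x(h)$. The last term of (22) is therefore

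$$-\log\frac{1-(1-\theta^2)t^2}{1-t^2}=-\sum_{k\ge1}\frac{2\gamma_k}{k^2}\,t^k ,$$

where $\gamma_k=k\,[1-(1-\theta^2)^{k/2}]$ for even $k$, and $\gamma_k=0$ for odd $k$.

Define monic polynomials $T_k$ and $Q_k$ of degree $k$ by

$$-\log(1-xE+x^2)=\sum_k\frac{x^k}kT_k(E),\qquad-\log\big(1-xE+(1+\theta)x^2\big)=\sum_k\frac{x^k}kQ_k(E).$$

Let $\Sigma_{jk}=\lim\langle\mathrm{tr}\,T_j(\varphi)\,\mathrm{tr}\,T_k(\varphi)\rangle_c$, and define $\Sigma^0$ in the same way for $H_0$. Comparing coefficients in (22) gives

$$\lim_N\langle\mathrm{tr}\,Q_j(H_1)\ \mathrm{tr}\,Q_k(H_2)\rangle_c=\Sigma^0_{jk}+(-1)^k\,\Sigma_{jk}-2\gamma_k\delta_{jk}.\tag{24}$$

The polynomial $Q_4$ differs from $Q$ by a constant, and $-2\gamma_4=8\theta^2(\theta^2-2)$. The variances $\Sigma^0_{44}$ and $\Sigma_{44}$ are nonnegative, and they vanish for deterministic spectra. This proves (4) and its sharpness, and it excludes $\mathcal C\equiv0$ for $\theta>\sqrt2$.

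For $\theta\le\sqrt2$ all the $\gamma_k$ are nonnegative. By (24), it suffices to construct an ensemble with $\Sigma_{jk}=\gamma_k\delta_{jk}$ and take two independent copies.

Let $e_1,\dots,e_N$ be the quantiles of $\varrho_\theta$, and let $\omega_1,\omega_2,\dots$ be independent standard Gaussians. Fix $J$. Since $T_1',\dots,T_J'$ are linearly independent in $L^2(\varrho_\theta)$, there are polynomials $u_1,\dots,u_J$ with $\int T_j'u_k\,\varrho_\theta=\delta_{jk}$ for $j,k\le J$. Let $\varphi$ have Haar eigenvectors and eigenvalues

$$e_i+\frac1N\sum_{k\le J}\sqrt{\gamma_k}\;\omega_k\,u_k(e_i).$$

By Taylor's formula, for $j\le J$,

$$\mathrm{tr}\,T_j(\varphi)-\sum_iT_j(e_i)\longrightarrow\sqrt{\gamma_j}\,\omega_j\qquad\text{in every }L^p .$$

Now let $J$ tend to infinity with $N$, slowly enough that these $J$ errors are at most $1/J$ in $L^J$. The resulting ensemble has a second-order limit, with density $\varrho_\theta$ and the required $\Sigma$. This proves Theorem 3. ∎

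In conclusion, exact decorrelation of two members of the pencil $H_0+s\varphi$ extends from Gaussian matrices to deterministic plus Gaussian ones, and to no other independent invariant pair. At large $N$, smoothed decorrelation singles out the Gaussians among strictly convex polynomial potentials. It survives for some other invariant ensembles, and in the Kesten–McKay family at $s_a=\pm1$ it does so exactly up to $\theta=\sqrt2$. We have not treated sums of more than two matrices, nor real symmetric matrices, for which the uniform distribution used in step (vi) is unavailable.
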